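# Long-Short Portfolio Optimization Under Property P: A Short Proof

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the main theorem of Jacobs, Levy, and Markowitz (2005). The theorem concerns long-short portfolios under linear constraints and a factor or scenario model in which each risky security has positive idiosyncratic variance. It assumes "Property P": overlapping long and short positions can be canceled without loss of feasibility or expected return. Ignoring the idiosyncratic covariance between the long and short sides of each security then leaves the efficient frontier unchanged. It also selects exactly the efficient portfolios with no overlap in a risky security. Our proof shows that the true and the simplified model can meet the same risk-return targets. Risky positions are unique at each point of the frontier. Zero-variance holdings need not be, and we determine when the theorem's uniqueness clause extends to them.

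*Subject classifications:* finance, portfolio: short sales; programming: multiple criteria.

## 1. Introduction

This paper offers a simpler proof that long-only factor and scenario optimizers, under a condition on the constraints, solve the long-short mean-variance problem. Such optimizers owe their speed to the assumption that idiosyncratic returns are uncorrelated (Sharpe 1963, Markowitz and Perold 1981). If each security is entered twice, once long and once short, the assumption fails. The optimizer then solves a *modified* model that overstates the variance of some portfolios.

Jacobs, Levy, and Markowitz (2005), hereafter JLM, prove in their Theorem 3 that this does no harm when Property P holds and risky securities have positive idiosyncratic variance. They first prove a separate existence and uniqueness theorem for *trim* portfolios, those never long and short the same security. They next show that trim efficient portfolios stay efficient in the modified model. Finally, they exclude all other candidates. This last step uses the fact that efficient expected returns fill an interval. It treats returns inside, above, and below that interval, and distinguishes bounded from unbounded problems.

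We begin from a different question: which targets of the form "mean at least $e$, variance at most $v$" can be met? Under Property P the two models give the same answer, and the answer determines the frontier. The statements about portfolios then take one chain of inequalities each. No preliminary uniqueness theorem, compactness, description of the frontier, or division into cases is needed.

One clause of JLM's theorem requires care. Read as a statement about every variable, its claim of uniqueness can fail, for instance when two cash accounts pay the same rate. We prove uniqueness of the risky positions, which is what JLM's own argument gives. We then prove the literal claim in every model in which it is true.

JLM's proof is the only earlier proof of the general theorem that we know. Their result extends those of Alexander (1993) and Kwan (1995), and Jacobs et al. (2006) discuss it under the name "trimability."[1] The trimming operation, identity (4) below, and the use of a midpoint to prove uniqueness all come from JLM. That adding dominated points to a set leaves its undominated points unchanged is standard in multicriteria optimization (Yu 1974; Ehrgott 2005, Chapter 2). Zhou et al. (2014) make the same change of quadratic form for the elastic net, and note that the solution is unique and has no overlap. Schmelzer (2026) treats gross-exposure caps differently, keeping the true covariance and preventing overlap within the algorithm. Our contribution is the shorter argument and the exact scope of the uniqueness clause.

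Section 2 sets out the two models. Section 3 contains the proof. Section 4 gives an example, and Section 5 a summary.

## 2. The Long-Short Problem

A portfolio is a vector $X=(X_1,\ldots,X_{2n})$, where $X_i$ is the long position and $X_{n+i}$ the short position in security $i$. Securities $1,\ldots,\nu$ are risky. The others have zero variance and include cash, borrowing, and slack variables. We call $X_i$ and $X_{n+i}$, $i\leqslant\nu$, the *risky positions*. A portfolio is *feasible* if

$$AX=b,\qquad X\geqslant 0. \tag{1}$$

Its expected return $E(X)$ is a linear function of $X$ that includes any short rebates.

The covariance matrix of the risky securities is $G+\operatorname{diag}(d_1,\ldots,d_\nu)$, where $G$ is positive semidefinite and every $d_i>0$. This covers the factor and scenario models of JLM.[2] Let $w$ be the vector of net positions $w_i=X_i-X_{n+i}$, $i\leqslant\nu$. The *original* and *modified* models share (1) and $E$. Their variances are, respectively,

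$$V(X)=w^{T}Gw+\sum_{i=1}^{\nu}d_i\,(X_i-X_{n+i})^2, \tag{2}$$

$$V'(X)=w^{T}Gw+\sum_{i=1}^{\nu}d_i\,(X_i^2+X_{n+i}^2). \tag{3}$$

These are JLM's Equations (60) and (61). Subtracting,

$$V'(X)-V(X)=2\sum_{i=1}^{\nu}d_iX_iX_{n+i}. \tag{4}$$

Call $X$ *trim* if $X_iX_{n+i}=0$ for all $i\leqslant\nu$. By (4), every feasible portfolio has $V\leqslant V'$, with equality exactly when it is trim.

A feasible portfolio *provides* its (mean, variance) pair in the model under consideration. A pair $(e^*,v^*)$ *dominates* a different pair $(e,v)$ if $e^*\geqslant e$ and $v^*\leqslant v$. A provided pair that no provided pair dominates is an *efficient combination*, and the portfolios that provide it are *efficient*.

**Property P** (JLM). Whenever $X$ is feasible and $\theta=\min\{X_i,X_{n+i}\}>0$ for some $i$, there is a feasible $Y$ such that $Y_i=X_i-\theta$, $Y_{n+i}=X_{n+i}-\theta$, all other risky positions are as in $X$, and $E(Y)\geqslant E(X)$.

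## 3. Equivalence of the Two Models

Regard any pair $(e,v)$ as a *target*. A feasible portfolio *meets* the target, in a given model, if its mean is at least $e$ and its variance at most $v$. The target is then *attainable*. Every provided pair is attainable, and every attainable target equals or is dominated by a provided pair. Hence, in either model,

> (∗) the efficient combinations are exactly the attainable targets that no attainable target dominates.

**Theorem 1.** *In the setting of §2, suppose that Property* P *holds. Then*

(a) *the original and modified models have the same efficient combinations;*

(b) *the portfolios that provide an efficient combination in the modified model are exactly the trim portfolios that provide it in the original model;*

(c) *any two such portfolios, for the same combination, have the same risky positions.*

**Proof.** (a) By (∗), it suffices to show that the models have the same attainable targets. A portfolio that meets a target in the modified model meets it in the original, because $V\leqslant V'$. Conversely, let $X$ meet a target in the original model. Apply Property P in turn to each risky security that is held both long and short. Each step removes one overlap, creates no other among risky securities, preserves $w$, and does not lower $E$. The result is a feasible trim $Y$ with $E(Y)\geqslant E(X)$ and $V'(Y)=V(Y)=V(X)$. So $Y$ meets the target in the modified model.

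(b) Let $X$ provide the efficient combination $(e,v)$ in the modified model. Because $(e,v)$ is also efficient in the original model,

$$v\leqslant V(X)\leqslant V'(X)=v.$$

Thus $X$ is trim and provides $(e,v)$ in the original model. Conversely, a trim portfolio provides the same pair in both models.

(c) Let $X$ and $Y$ both provide $(e,v)$ in the modified model. Their midpoint is feasible and has mean $e$. By efficiency and the parallelogram law for the quadratic form $V'$,

$$v\leqslant V'\!\left(\frac{X+Y}{2}\right)=v-\frac14\,V'(X-Y).$$

Thus $V'(X-Y)\leqslant 0$. By (3), every risky component of $X-Y$ is zero. □

Parts (a) and (b) do not use the linearity of the constraints. They hold for any feasible set of nonnegative portfolios that has Property P. Part (c) requires only that this set also be convex. JLM's Theorem 2, on the existence of a trim portfolio with unique risky positions for each efficient combination, is now a consequence of the result rather than a step toward it.

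It remains to consider the zero-variance variables. JLM's wording asserts uniqueness of the entire vector $X$, and their definition of trim asks for $X_iX_{n+i}=0$ for all $i\leqslant n$. Call such a portfolio *fully trim*. (If zero-variance securities cannot be shorted, trim and fully trim mean the same.) The literal assertion holds exactly when these variables are free of ties.

**Corollary 1.** *Under the assumptions of Theorem* 1, *the following are equivalent.*

(i) *No two distinct efficient portfolios of the modified model have the same risky positions.*

(ii) *Each efficient combination is provided by exactly one portfolio in the modified model, and this is the one and only fully trim portfolio that provides it in the original model.*

**Proof.** Efficient portfolios of the modified model with the same risky positions have the same $V'$, and therefore the same $E$. So (ii) implies (i).

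Given (i), part (c) leaves one portfolio $X$ for each efficient combination, and by (b) it is the only trim portfolio providing that combination in the original model. Suppose $X$ had an overlap in a zero-variance security. Property P would give a different feasible portfolio with the same risky positions and no lower mean. That portfolio would also be efficient, contrary to (i). So $X$ is fully trim. □

Condition (i) holds in the usual model with one lending rate and one higher borrowing rate.[3]

## 4. Example

Take one stock with expected return 0.12, $G=0.04$, and $d_1=0.12$. After the rebate, a short position has expected return $-0.105$. These are the data for the second security in JLM's example. Add two cash accounts, each paying 0.03. The long, short, and cash holdings $L,S,C_1,C_2\geqslant0$ must satisfy

$$L+C_1+C_2=1,\qquad L+S\leqslant 2.$$

Then

$$E=0.03+0.09(L-S)-0.015S,\qquad V=0.16(L-S)^2. \tag{5}$$

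Property P holds: subtracting $\theta$ from $L$ and $S$ and adding it to $C_1$ preserves feasibility and raises $E$ by $0.015\theta$.

**Table 1.** Three feasible portfolios.

| Portfolio | $L$ | $S$ | $C_1$ | $C_2$ | $E$ | $V$ | $V'$ |
|---|---|---|---|---|---|---|---|
| I | 0.8 | 0.3 | 0.2 | 0 | 0.0705 | 0.04 | 0.0976 |
| II | 0.5 | 0 | 0.5 | 0 | 0.0750 | 0.04 | 0.0400 |
| III | 0.5 | 0 | 0 | 0.5 | 0.0750 | 0.04 | 0.0400 |

*Notes.* Portfolio II results from trimming Portfolio I. Portfolio III differs from II only in where its cash is held.

Table 1 illustrates the proof of part (a). Portfolio I meets the target $(0.07,\,0.04)$ in the original model but not in the modified model. Its trimmed version, Portfolio II, meets the target in both.

The table also shows why part (c) is confined to risky positions. By (5), $E\geqslant0.075$ forces $V\geqslant0.04$, and $E>0.075$ forces $V>0.04$. Hence $(0.075,\,0.04)$ is efficient. Portfolios II and III are distinct and fully trim, and each provides this combination in both models. The literal uniqueness clause therefore fails. The failure has no effect on computation, because by parts (a) and (b) any efficient portfolio of the modified model is efficient in the original.

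## 5. Summary

The modified model never understates variance, and it is exact on trim portfolios. Under Property P, every feasible portfolio can be trimmed at no cost in mean or true variance. The two models therefore attain the same targets and have the same frontier. When idiosyncratic variances are positive, the efficient portfolios of the modified model are the trim efficient portfolios of the original, and their risky positions are unique at each point of the frontier. The entire portfolio is unique exactly when there are no ties among the zero-variance holdings.

## Endnotes

1. Our description of Jacobs et al. (2006) is based on its abstract. For Alexander (1993) and Kwan (1995), we rely on JLM's account.

2. In a factor model, $G=BQB^{T}$, where $B$ holds the loadings of the risky securities and $Q$ is the factor covariance matrix. In a scenario model, $G$ is the covariance matrix of the scenario-conditional means, and $d_i$ is the expected conditional variance of security $i$. JLM's "fictitious securities" are linear functions of $X$, which we have substituted out. A zero-variance security has no idiosyncratic variance and its loading vector $\beta$ satisfies $Q\beta=0$, so it contributes to neither (2) nor (3). Positivity of the $d_i$ is JLM's assumption (34).

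3. Suppose that the only zero-variance variables are cash $X_c$, borrowing $X_b$, and the slacks of inequality constraints, and that none can be shorted. Suppose that $X_c$ and $X_b$ enter only the budget constraint $L+X_c-X_b\leqslant1$, where $L$ is the sum of the risky long positions, and that their rates satisfy $r_b>r_c>0$. In an efficient portfolio the budget binds, since otherwise adding cash would raise $E$. Also $X_cX_b=0$, since otherwise reducing both equally would raise $E$. Thus $X_c=\max\{1-L,0\}$ and $X_b=\max\{L-1,0\}$, and the slacks are then determined.
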